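# Sharp Robustness Bounds for Convex Risk Minimization with and without Offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

Christmann and Steinwart (2004) showed that a kernel classifier based on a convex loss function depends Lipschitz continuously on the distribution in total variation, provided that it has no offset. We replace this upper bound by a two-sided result and remove the restriction on the offset. For every convex loss function, every regularization parameter and every amount of contamination up to one half, the worst-case bias of the kernel part of the classifier is determined up to absolute constants. As consequences we obtain essentially optimal Lipschitz constants and a characterization: with offset, a margin-based loss admits a Lipschitz bound if and only if it is Lipschitz continuous or attains its infimum. For the AdaBoost loss with offset the exact Hölder exponent is 1/2. For the support vector machine the best constant is found exactly for every kernel, also when the offset is enlarged to a parametric model.

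**Keywords:** AdaBoost loss function, influence function, maxbias, offset, robustness, sensitivity curve, support vector machine, total variation

## 1. Introduction

Many methods for pattern recognition minimize the sum of a convex risk and a penalty $\lambda\|f\|_H^2$ over a reproducing kernel Hilbert space (RKHS) $H$. Training data often contain wrong labels or gross errors, so one wants to know how far a fraction $\varepsilon$ of such points can move the solution. Robust statistics measures this by the maxbias, the sensitivity curve and the influence function, *cf.* Huber (1981) and Hampel et al. (1986).

The basic result for classifiers is Theorem 12 of Christmann and Steinwart (2004), which builds on Steinwart (2003) and extends a stability bound of Bousquet and Elisseeff (2002). For a convex loss $L$, a continuous kernel with $k(x,x)\le K^2$, and all distributions $P,Q$, it gives

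$$
\|f_P-f_Q\|_H\le \frac{K\,|L|_{[-K\delta_\lambda,K\delta_\lambda]}}{\lambda}\,\|P-Q\|_{\mathcal M},
\qquad \delta_\lambda=\sqrt{\frac{L(-1,0)+L(1,0)}{\lambda}} . \tag{1}
$$

Here $|L|_J$ is the Lipschitz constant of $L$ on the interval $J$, and $\|\cdot\|_{\mathcal M}$ is the norm of total variation. This leaves two questions open. First, (1) does not tell us how large the bias really can be. Second, it excludes the unregularized offset that is common in applications. With offset, the same paper bounds the influence function when $L''$ is bounded away from zero and infinity, or when $L$ is smooth and the classes are balanced. The support vector machine (SVM) is not covered.

Bounds of type (1) were later obtained for regression by Christmann and Steinwart (2007), with $\delta_\lambda$ reduced to $(\mathbb E_PL(Y,0)/\lambda)^{1/2}$; see also Steinwart and Christmann (2008). Christmann et al. (2009) treat heavy tails. Christmann et al. (2018) and Köhler and Christmann (2022) perturb $P$, $\lambda$ and $k$ simultaneously for Lipschitz continuous losses, and Zhang et al. (2024) prove local Lipschitz bounds in other metrics. These are upper bounds for methods without offset. With offset, De Vito et al. (2004) derive the optimality conditions, and Fu et al. (2023) give a margin-dependent leave-one-out bound of order $n^{-1/2}$ for a linear SVM. We are not aware of matching bounds for general convex losses in either setting.

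This paper gives such bounds in both settings. Sections 2 and 3 fix the notation. Section 4 contains the main results, Theorems 2 and 3, whose upper and lower bounds differ only by numerical factors. Section 5 derives the Lipschitz constants and decides for which margin-based losses a bound of type (1) survives the introduction of an offset. Section 6 gives exact constants for the SVM, and Section 7 concludes. All proofs are in the Appendix.

## 2. Convex Risk Minimization with and without Offset

Let $X\subset\mathbb R^d$ and $Y=\{-1,+1\}$. Throughout, $L:Y\times\mathbb R\to[0,\infty)$ is convex in its second argument, with subdifferential $\partial L(y,v)$. We call $L$ *margin-based* if $L(y,v)=\varphi(yv)$. Table 1 lists the usual examples.

| Method | $\varphi(v)$ |
|---|---|
| SVM | $\max(1-v,0)$ |
| Kernel logistic regression | $\ln(1+e^{-v})$ |
| Modified Huber | $-4v$ if $v<-1$, otherwise $\max(1-v,0)^2$ |
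| Least squares | $(1-v)^2$ |
| Modified least squares | $\max(1-v,0)^2$ |
| AdaBoost | $e^{-v}$ |

Table 1: Margin-based loss functions.

Let $H$ be the RKHS of a bounded continuous kernel $k$ on $X$, with feature map $\Phi(x)=k(x,\cdot)$, and put

$$
K=\sup_x\|\Phi(x)\|_H,\qquad D=\sup_{x,x'}\|\Phi(x)-\Phi(x')\|_H\le 2K .
$$

For $\lambda>0$ and a finite-dimensional space $V$ of bounded measurable functions on $X$, consider

$$
\min_{f\in H,\ g\in V}\ \lambda\|f\|_H^2+\mathbb E_PL\big(Y,f(X)+g(X)\big). \tag{2}
$$

The method *without offset* has $V=\{0\}$. The method *with offset* takes the constant functions as $V$. We assume $K>0$ in the first case and $D>0$ in the second, since otherwise every solution has $f=0$.

We write $(f_P,g_P)$ for a solution and $u_P=f_P+g_P$. The kernel part $f_P$ is unique by strict convexity. All statements below refer to distributions for which the minimum in (2) is attained. Without offset this is no restriction. With offset it holds, for example, for every non-constant margin-based loss if both labels have positive probability.

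## 3. Robustness

Let $\Delta_z$ be the Dirac distribution at $z\in X\times Y$. The maxbias at $P$ is the supremum of $\|f_Q-f_P\|_H$ over all mixtures $Q=(1-\varepsilon)P+\varepsilon\tilde P$. The influence function is the limit of $(f_{(1-\varepsilon)P+\varepsilon\Delta_z}-f_P)/\varepsilon$ for $\varepsilon\downarrow0$. The sensitivity curve is this quotient when $\varepsilon=1/n$ and $P$ is the empirical distribution of $n-1$ points.

**Definition 1 (Worst-case bias)** *For $0<\varepsilon\le1/2$ let*

$$
\omega(\varepsilon)=\sup\big\{\|f_P-f_Q\|_H:\ \|P-Q\|_{\mathcal M}\le2\varepsilon\big\},\qquad
\omega_*(\varepsilon)=\sup_{P,z}\big\|f_{(1-\varepsilon)P+\varepsilon\Delta_z}-f_P\big\|_H .
$$

The supremum of the maxbias over $P$ lies between $\omega_*(\varepsilon)$ and $\omega(\varepsilon)$. We will bound $\omega$ from above and $\omega_*$ from below.

The offset itself has to be left out of this definition. For the SVM and a distribution concentrated on one input, the offset jumps from $-1$ to $+1$ when $P(Y=1)$ crosses $1/2$. A bound for $f_P$ still controls all differences $u_P(x)-u_P(x')$, that is, the classifier up to its threshold.

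## 4. Sharp Bounds on the Maxbias

The loss enters our results through its largest positive and negative slopes,

$$
\ell_\pm(v)=\max\Big(\{0\}\cup\{\pm h:\ h\in\partial L(y,v),\ y\in Y\}\Big),\qquad
\ell(v)=\max\{\ell_+(v),\ell_-(-v)\}.
$$

The functions $\ell_+$ and $\ell$ are non-decreasing, and $\ell_-$ is non-increasing. For margin-based losses, $\ell_+(v)=\ell_-(-v)=\ell(v)$.

For the method without offset define

$$
r=\max\big\{\rho\ge0:\ 2\lambda\rho^2\le v\,\ell(-v)\ \text{ for some } v\in[0,K\rho]\big\},
$$

$$
\tau_0(\varepsilon)=\sup_{0\le t\le r}\ \min\Big\{t,\ \frac{\varepsilon K}{2\lambda}\,\ell\big(K(r-t)\big)\Big\}. \tag{3}
$$

**Theorem 2** *Consider the method without offset. For every convex loss, every bounded continuous kernel, every $\lambda>0$ and every $\varepsilon\in(0,1/2]$,*

$$
\omega(\varepsilon)\le 7\,\tau_0(\varepsilon).
$$

*For the linear kernel $k(x,x')=xx'$ on $X=[-K,K]$ we also have $\omega_*(\varepsilon)\ge\tau_0(\varepsilon)/3$.*

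With offset, the number $r$ is replaced by a family of radii. With the conventions $1/0=\infty$ and $1/\infty=0$, put

$$
F(a,a')=\Big(\frac1{\ell_+(a)}+\frac1{\ell_-(a')}\Big)^{-1},\qquad
\rho(a,a')=\sqrt{\frac{(a'-a)F(a,a')}{2\lambda}},
$$

where $F$ is defined for all real $a,a'$ and $\rho$ for $a<a'$. We call a pair $a<a'$ *admissible* if $a'-a\le D\rho(a,a')$. Define

$$
\tau_1(\varepsilon)=\sup\ \min\Big\{t,\ \frac{\varepsilon D}{2\lambda}\max\big\{\ell_+\big(a+D(\rho-t)\big),\ \ell_-\big(a'-D(\rho-t)\big)\big\}\Big\}. \tag{4}
$$

The supremum runs over all admissible pairs and all $0\le t\le\rho=\rho(a,a')$. It is zero if no pair is admissible.

**Theorem 3** *Consider the method with offset. For every convex loss, every bounded continuous kernel, every $\lambda>0$ and every $\varepsilon\in(0,1/2]$,*

$$
\omega(\varepsilon)\le 1300\,\tau_1(\varepsilon).
$$

*For the linear kernel on $X=[0,D]$ we also have $\omega_*(\varepsilon)\ge\tau_1(\varepsilon)/32$.*

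**Remark 4** *The number $r$ is the largest possible norm of a solution without offset. An admissible pair corresponds to a two-point distribution whose solution has fitted values $a,a'$ and norm $\rho(a,a')$. In both formulas an outlier is placed where the fitted function is most extreme. If it moves the solution by $t$, the fitted value at the outlier recedes by $Kt$ or $Dt$, and the slope of the loss decreases accordingly. Formulas (3) and (4) balance these two effects.*

Since the constants do not depend on $L$, $\lambda$ or $\varepsilon$, the theorems allow a comparison of loss functions.

**Corollary 5** *Let $(\kappa,\tau)=(K,\tau_0)$ without offset and $(\kappa,\tau)=(D,\tau_1)$ with offset. Assume $\Lambda:=\kappa^2/\lambda\ge22$ and $\varepsilon\in(0,1/2]$. Then $\kappa\tau(\varepsilon)$ equals $\min\{\sqrt\Lambda,M\}$ up to absolute constant factors, with $M$ given in Table 2.*

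| Method | $M$ without offset | $M$ with offset |
|---|---|---|
| SVM, logistic, modified Huber | $\varepsilon\Lambda$ | $\varepsilon\Lambda$ |
| Least squares, modified least squares | $\varepsilon\Lambda^{3/2}$ | $\varepsilon\Lambda^{3/2}$ |
| AdaBoost | $\ln\big(1+\varepsilon\Lambda e^{\sqrt{\Lambda/(2e)}}\big)$ | $\ln\big(1+\varepsilon\Lambda e^{\sqrt{\Lambda/(2e)}}\big)+\sqrt\varepsilon\,\Lambda$ |

Table 2: Order of the worst-case bias.

**Remark 6** *No bound that is linear in $\varepsilon$ describes the AdaBoost loss correctly, even without offset and even when truncated at $\sqrt\Lambda$. If $\varepsilon\Lambda e^{\sqrt{\Lambda/(2e)}}=\sqrt\Lambda$, the best linear bound for $K\omega(\varepsilon)$ that is valid for all kernels has order $\sqrt\Lambda$, whereas the true worst case has order $\ln\Lambda$.*

## 5. Bounds on the Influence Function and Sensitivity Curve

We now determine the best constant in (1). Let $J_0=[-Kr,Kr]$. Let $J_1$ be the smallest closed interval containing $[a'-D\rho(a,a'),\,a+D\rho(a,a')]$ for all admissible pairs. Put

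$$
c_0=\frac{K\,|L|_{J_0}}{2\lambda},\qquad c_1=\frac{D\,|L|_{J_1}}{2\lambda}\in[0,\infty],
$$

where $|L|_J=0$ if $J$ contains at most one point.

**Theorem 7** *Let $j=0$ without offset and $j=1$ with offset. For every convex loss, every bounded continuous kernel, every $\lambda>0$ and all $P\ne Q$,*

$$
\|f_P-f_Q\|_H\le c_j\,\|P-Q\|_{\mathcal M}. \tag{5}
$$

*For the linear kernels of Theorems 2 and 3, inequality (5) fails for every constant smaller than $c_0/6$ and $c_1/64$, respectively.*

**Remark 8** *By (5), the sensitivity curve is bounded by $2c_j$, and so is the influence function whenever it exists. Since $r\le\delta_\lambda$, the constant $c_0$ is at most half of that in (1). The factor $1/2$ is already implicit in the usual strong convexity argument; the substantial change is the interval. For the AdaBoost loss and $\lambda\le K^2/(2e)$ we get*

$$
c_0=\frac K{2\lambda}\exp\Big(\frac{K}{\sqrt{2e\lambda}}\Big).
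$$

*The exponent is $K\sqrt{2/\lambda}$ in (1), and $K/\sqrt\lambda$ with the radius of Christmann and Steinwart (2007). By Theorem 7 it cannot be reduced further.*

The constant $c_1$ may be infinite. For margin-based losses, the existence of a Lipschitz bound depends neither on the kernel nor on $\lambda$.

**Theorem 9** *Consider the method with offset for a margin-based loss $\varphi$, any bounded continuous kernel with $D>0$, and any $\lambda>0$. Inequality (5) holds with some finite constant if and only if $\varphi$ is Lipschitz continuous or attains its infimum. For the AdaBoost loss, $\omega(\varepsilon)/\sqrt\varepsilon$ stays between two positive constants as $\varepsilon\downarrow0$.*

**Remark 10** *A Lipschitz bound with offset thus holds for the first five losses of Table 1, with no assumption on the class probabilities, and it is false for the sixth. The counterexample uses strongly unbalanced classes. Glasserman and Li (2021) study the limits of linear classifiers in this regime.*

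## 6. Exact Results for the SVM

Here $V$ is arbitrary, as in the semiparametric SVM of Smola et al. (1999). A set $S\subset X$ of $\dim V$ points is *unisolvent* if every function $f$ has a unique interpolant $I_Sf\in V$ on $S$. Such sets exist, because the point evaluations span the dual of $V$. Define the largest interpolation error

$$
\kappa(H,V)=\sup\big\{\|f-I_Sf\|_\infty:\ \|f\|_H\le1,\ S\text{ unisolvent}\big\}.
$$

It equals $K$ without offset and $D$ with offset.

**Theorem 11** *If $L$ is Lipschitz continuous and $\kappa(H,V)<\infty$, then*

$$
\|f_P-f_Q\|_H\le\frac{\kappa(H,V)\,|L|_{\mathbb R}}{2\lambda}\,\|P-Q\|_{\mathcal M}.
$$

*Suppose that $L$ is the SVM loss and that $V=\{0\}$ or $V$ contains the constants. Then, for every bounded continuous kernel and every $\lambda>0$,*

$$
\sup_{P\ne Q}\frac{\|f_P-f_Q\|_H}{\|P-Q\|_{\mathcal M}}=\frac{\kappa(H,V)}{2\lambda}\in[0,\infty].
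$$

**Remark 12** *The best constant for the standard SVM with offset is therefore $D/(2\lambda)$. Now let $k$ be a Gaussian kernel. If $X$ is a compact interval and $V$ consists of the polynomials of degree less than $m$, then $\kappa(H,V)<\infty$ by the remainder formula for polynomial interpolation. If $X$ is the closed unit disc and $V$ consists of the affine functions, then $\kappa(H,V)=\infty$: interpolate $k(0,\cdot)$ at $(\pm1,0)$ and $(0,\eta)$, and let $\eta\downarrow0$. So an unregularized linear trend preserves the Lipschitz bound on an interval and destroys it on a disc.*

## 7. Concluding Remarks

We determined the worst-case bias of kernel classifiers up to absolute constants, for all convex losses and both with and without offset. The answer is a low-dimensional optimization problem involving only the slopes of the loss. Distributions with at most three atoms attain it up to these constants.

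The numerical constants in Theorem 3 have not been optimized. The lower bounds in Theorems 2, 3 and 7 concern the worst kernel with given $K$ or $D$, whereas those in Theorems 9 and 11 hold for each individual kernel. Finding the whole curve $\omega$ for a prescribed kernel remains open.

## Appendix A. Mathematical Background

If $v<v'$, $h\in\partial L(y,v)$ and $h'\in\partial L(y,v')$, then

$$
h\le\frac{L(y,v')-L(y,v)}{v'-v}\le h'. \tag{6}
$$

The functions $\ell_+$ and $\ell$ are right-continuous. They tend to $0$ at $-\infty$ because $L\ge0$.

Let $L_0=\max_yL(y,0)$. For $h\in\partial L(y,v)$ we have $-hv\le L(y,0)-L(y,v)\le L_0$. Hence $v\mapsto v\ell(-v)$ is bounded by $L_0$ on $[0,\infty)$. It is also upper semicontinuous, so the maximum defining $r$ is attained. Maximality of $r$ gives

$$
\max_{0\le v\le Kr}v\,\ell(-v)=2\lambda r^2 . \tag{7}
$$

If $F=F(a,a')>0$ and $p=F/\ell_+(a)$, then $p\in(0,1)$ and $(a'-a)F=(1-p)a'\ell_-(a')-pa\ell_+(a)\le L_0$. Therefore

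$$
r\le\sqrt{L_0/(2\lambda)},\qquad \rho(a,a')\le\sqrt{L_0/(2\lambda)} . \tag{8}
$$

The next lemma is the quantitative representer theorem, see Steinwart (2003) and De Vito et al. (2004). We include a proof for our setting.

**Lemma 13** *A pair $(f,g)$ solves (2) if and only if there is a bounded measurable function $h$ with $h(x,y)\in\partial L(y,f(x)+g(x))$ for all $(x,y)$ and*

$$
2\lambda f=-\mathbb E_Ph\Phi,\qquad \mathbb E_Ph\tilde g=0\quad\text{for all }\tilde g\in V. \tag{9}
$$

PROOF. Sufficiency follows from the subgradient inequality. For necessity, let $\underline h\le\overline h$ be the one-sided derivatives of $L(y,\cdot)$ at $f(x)+g(x)$. They are bounded and measurable, and $\{h:\underline h\le h\le\overline h\}$ is convex and weakly compact in $L_2(P)$. Hence its image $C\subset H\times V'$ under

$$
h\mapsto\big(2\lambda f+\mathbb E_Ph\Phi,\ \ \tilde g\mapsto\mathbb E_Ph\tilde g\big)
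$$

is closed and convex. By dominated convergence, the support function of $C$ is the directional derivative of the objective at $(f,g)$. At a minimizer this is non-negative in every direction, so $0\in C$. ■

We write $h_P$ for a function $h$ as in Lemma 13.

## Appendix B. Proofs of the Theorems

The objective in (2) need not be strongly convex in $g$, and $u_Q-u_P$ need not be small. The following lemma avoids this difficulty by replacing $u_Q-u_P$ with a small function having the same signs. This device is related to the conformal decompositions of Rockafellar (1969) and to their use in the sensitivity analysis of network flows by Granot and Veinott (1985).

**Lemma 14** *Let $\kappa=\kappa(H,V)<\infty$, and let $P-Q=A-B$ be the Jordan decomposition. Then*

$$
2\lambda\|f_P-f_Q\|_H\le\kappa\Big(\int|h_P|\,dA+\int|h_Q|\,dB\Big). \tag{10}
$$

*If $u_P$ and $u_Q$ take their values in an interval $J$, then also*

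$$
2\lambda\|f_P-f_Q\|_H\le\kappa\,|L|_J\,\|P-Q\|_{\mathcal M}. \tag{11}
$$

PROOF. Put $\bar f=f_Q-f_P$ and $\bar u=u_Q-u_P\in\bar f+V$. We claim that some $s\in\bar f+V$ satisfies $\|s\|_\infty\le\kappa\|\bar f\|_H$ and

$$
s(x)\ge0\ \text{ if }\bar u(x)\ge0,\qquad s(x)\le0\ \text{ if }\bar u(x)\le0 . \tag{12}
$$

For $V=\{0\}$ take $s=\bar f$. Otherwise let $Z\subset X$ be finite and contain a unisolvent set. The elements of $\bar f+V$ satisfying (12) on $Z$ form a polyhedron that contains $\bar u$ and contains no line. It therefore has a vertex $s$. The constraints active at a vertex have full rank, so $s$ vanishes on a unisolvent set $S$. Thus $s=\bar f-I_S\bar f$, and $s$ satisfies the norm bound. The elements of $\bar f+V$ satisfying the norm bound form a compact set, so the claim follows from the finite intersection property.

By (9),

$$
2\lambda\|\bar f\|_H^2=\mathbb E_Ph_Ps-\mathbb E_Qh_Qs
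=\int(h_P-h_Q)s\,d(P\wedge Q)+\int h_Ps\,dA-\int h_Qs\,dB .
$$

Where $s\ne0$, the function $\bar u$ is non-zero and has the sign of $s$. There (6) gives $h_Ps\le qs\le h_Qs$, where $q$ is the difference quotient of $L(y,\cdot)$ between $u_P(x)$ and $u_Q(x)$. So the first integral is non-positive, which yields (10). The same inequalities bound $h_Ps$ and $-h_Qs$ from above by $|L|_J|s|$, which yields (11). ■

Note that $A\le P$ and $B\le Q$. Both have mass at most $\varepsilon$ if $\|P-Q\|_{\mathcal M}\le2\varepsilon$.

**Normalization.** Let $\kappa=K$ without offset and $\kappa=D$ with offset. Replacing $(k,L,\lambda)$ by $(k/\kappa^2,\ \kappa^2L/(2\lambda),\ 1/2)$ leaves the solutions and the admissible pairs unchanged. It multiplies $\|\cdot\|_H$, $r$, $\rho$, $\tau_j$ and $c_j$ by $\kappa$. Until the end of the proof of Theorem 7 we therefore assume $\kappa=1$ and $2\lambda=1$. Then (9) gives

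$$
\|f_P\|_H^2=-\mathbb E_Ph_Pu_P . \tag{13}
$$

For the SVM, bounding the norm through such a duality relation is familiar, see Shalev-Shwartz et al. (2007). We use it also to bound the contribution of the outliers.

PROOF OF THEOREM 2. We have $|f_P|\le\|f_P\|_H$ and $-h_Pf_P\le|f_P|\,\ell(-|f_P|)$. By (13) and the definition of $r$ we get $\|f_P\|_H\le r$. Together with (7) this shows, for every $P$,

$$
\|f_P\|_H\le r,\qquad -h_Pf_P\le r^2 . \tag{14}
$$

*Upper bound.* If $\tau_0\ge r/3$, then $\omega\le2r\le6\tau_0$. Otherwise fix $t\in(\tau_0,r/3)$, so that $\varepsilon\ell(r-t)<t$. Let $E=\{|h_P|>\ell(r-t)\}$. On $E$ the function $f_P$ has the sign of $h_P$, and $|f_P|>r-t$. If $E$ is not empty, (13) and (14) therefore give

$$
(r-t)^2\le\|f_P\|_H^2\le r^2-(r-t)\int_E|h_P|\,dP .
$$

Hence $\int_E|h_P|\,dP\le t(2r-t)/(r-t)\le5t/2$, and

$$
\int|h_P|\,dA\le\varepsilon\ell(r-t)+5t/2\le7t/2 .
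$$

The same holds for $Q$ and $B$. Now apply (10) and let $t\downarrow\tau_0$.

*Lower bound.* Here $X=[-1,1]$, and $f(x)=wx$ has norm $|w|$. Let $0<t<\tau_0$, so that $t<r$ and $\varepsilon\ell(r-t)\ge t$. By (7) there are $y_0\in Y$, $v_0\in[-r,r]$ and $h_0\in\partial L(y_0,v_0)$ with $-h_0v_0=r^2$. By Lemma 13, the solution for $P=\Delta_{(v_0/r,\,y_0)}$ has slope $r$.

By the definition of $\ell$ there is $z=(x_1,y_1)$ with $x_1\in\{-1,1\}$ and $x_1\ell(r-t)\in\partial L(y_1,x_1(r-t))$. Let $w=r-\delta$ be the slope for $Q=(1-\varepsilon)P+\varepsilon\Delta_z$. By (14), $\delta\ge0$. If $\delta<t$, then $x_1h_Q(z)\ge\ell(r-t)$ by (6), so (13) and (14) give $w^2\le r^2-wt$. Thus

$$
2r\delta\ge r^2-w^2\ge(r-\delta)t\ge rt-r\delta .
$$

In all cases $\delta\ge t/3$. Let $t\uparrow\tau_0$. ■

With offset, (9) says that the positive and negative parts $h_P^+$ and $h_P^-$ have the same integral. If this integral $m$ is positive, define the measure

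$$
\pi=m^{-1}\,(h_P^+P)\otimes(h_P^-P)
$$

on $(X\times Y)^2$. Its marginals are $h_P^+P$ and $h_P^-P$. This pairing is in the spirit of the convex hull interpretation of the SVM by Bennett and Bredensteiner (2000). Let $u_1,u_2$ denote the values of $u_P$ at the two coordinates, and put $N=\|f_P\|_H$. From $D=1$, (13) and $h_P^\pm\le\ell_\pm(u_P)$ we obtain

$$
|u_2-u_1|\le N,\qquad \int(u_2-u_1)\,d\pi=N^2,\qquad \int\frac{d\pi}{F(u_1,u_2)}\le1 . \tag{15}
$$

**Lemma 15** *If $N>0$, there is an admissible pair $(a,a')$ with $\rho=\rho(a,a')\ge N$ and $u_P(X)\subset[a'-\rho,\,a+\rho]$.*

PROOF. By (9) we have $m>0$. By (15), the strict inequality $u_2-u_1<N^2/F(u_1,u_2)$ cannot hold $\pi$-almost everywhere. So $u_P$ has two values $a,a'$ with $(a'-a)F(a,a')\ge N^2$. Then $0<a'-a\le N\le\rho$, and every value of $u_P$ is within distance $N$ of both $a$ and $a'$. ■

PROOF OF THEOREM 3. Replacing $L(y,v)$ by $L(y,-v)$ changes the signs of $u_P$ and $h_P$. It maps admissible pairs $(a,a')$ to $(-a',-a)$ and exchanges the two terms of the maximum in (4). We call this *reflection*.

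*Upper bound.* Fix $t>\tau_1$. If all admissible pairs have $\rho\le16t$, then $\omega\le32t$ by Lemma 15. Assume therefore that some admissible pair has $\rho>16t$. We show that every $P$ satisfies

$$
\int_Eh_P\,dP\le324\,t,\qquad\text{where }E=\{h_P>t/\varepsilon\}. \tag{16}
$$

By reflection, the same bound holds for $-h_P$ on $\{h_P<-t/\varepsilon\}$. Then $\int|h_P|\,dA\le649t$, and likewise for $Q$ and $B$. So (10) gives $\omega\le1298t$, and the assertion follows for $t\downarrow\tau_1$.

To prove (16) we may assume $P(E)>0$. Then $\pi$ is defined, and

$$
\beta=\min\{v:\ \ell_+(v)\ge t/\varepsilon\}
$$

exists. On $E$ we have $u_P\ge\beta$, and hence $u_P\ge\beta-N$ everywhere. Since $t>\tau_1$,

$$
a+\rho(a,a')-t<\beta\quad\text{for every admissible pair with }\rho(a,a')\ge t . \tag{17}
$$

It follows that

$$
(a'-a)F(a,a')\le R_0^2\qquad\text{whenever}\quad R_0\ge t,\quad a\ge\beta+t-R_0,\quad a'\le a+R_0 . \tag{18}
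$$

Indeed, otherwise $\rho(a,a')>R_0\ge a'-a>0$, so the pair would be admissible and violate (17).

By our assumption and Lemma 15, there is an admissible pair $(a_*,a_*')$ whose radius $\rho_*$ is at least $\max\{N,16t\}$. Put

$$
R=\max\{N+t,\ 18t\}.
$$

Then $t\le R/18$ and $\rho_*\ge8R/9$. By (17) we have $a_*<\beta-R/6$, so

$$
\ell_+(\beta-R/6)\ge\ell_+(a_*)\ge F(a_*,a_*')=\frac{\rho_*^2}{a_*'-a_*}\ge\rho_*\ge\frac{8R}9 .
$$

Now apply (18) with $R_0=2R/9$, $a=\beta-R/6$ and $a'=\beta-R/18$. It gives $F(a,a')\le4R/9$. Hence $1/\ell_-(a')\ge9/(4R)-9/(8R)$, that is,

$$
\ell_-(\beta-R/18)\le8R/9 . \tag{19}
$$

Consider the function

$$
\Psi=\frac{R^2}{F(u_1,u_2)}-(u_2-u_1).
$$

We have $u_1\ge\beta-N\ge\beta+t-R$ and $u_2\le u_1+R$. So (18) with $R_0=R$ shows $\Psi\ge0$. If $u_1\ge\beta$, we even have $\Psi\ge R/18$. This is immediate when $u_2\le\beta-R/18$. When $u_2>\beta-R/18$, inequality (19) gives $F(u_1,u_2)\le8R/9$, and thus $\Psi\ge9R/8-N\ge R/8$.

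The first marginal of $\pi$ is $h_P^+P$, so (15) yields

$$
\frac R{18}\int_Eh_P\,dP\le\int\Psi\,d\pi\le R^2-N^2\le18\,tR .
$$

The last inequality holds for both possible values of $R$. This proves (16).

*Lower bound.* Here $X=[0,1]$, and solutions have the form $u(x)=b+wx$ with $\|f\|_H=|w|$. Let $0<t<\tau_1$. After reflection if necessary, there is an admissible pair $(a_0,a_0')$ with radius $\rho_0\ge t$ such that $\beta:=a_0+\rho_0-t$ satisfies $\varepsilon\ell_+(\beta)\ge t$.

*Step 1: a nearly extremal pair.* We find $a<a'$ such that $\rho=\rho(a,a')$ has the following properties.

(i) $a'-a\le\rho/2$, $\ \rho\ge t/2$, and $a+\rho\ge\beta+t$.

(ii) If $a\le v<v'$ and $v'-v\le\rho(v,v')/2$, then $\rho(v,v')\le\rho+t/10$.

Put $\eta_0=a_0'-a_0$. If $\eta_0\le\rho_0/2$, then $(a_0,a_0')$ satisfies (i). Otherwise let $\eta=\rho_0^2/(4\eta_0)<\eta_0$ and $(a,a')=(a_0'-\eta,\,a_0')$. Then $F(a,a')\ge F(a_0,a_0')=4\eta$, so $\rho\ge2\eta\ge\rho_0/2$. Moreover,

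$$
a+\rho\ge a_0+\eta_0+\eta\ge a_0+2\sqrt{\eta_0\eta}=a_0+\rho_0 .
$$

So (i) holds again.

The radii of the pairs $(v,v')$ considered in (ii) are bounded by (8). Replace $(a,a')$ by one of these pairs whose radius is at least $\rho$ and within $t/10$ of the supremum. The new pair satisfies both (i) and (ii).

*Step 2: the distributions.* Put

$$
\xi=\frac{a'-a}\rho\in(0,1/2],\qquad F=F(a,a')=\frac\rho\xi\ge t,\qquad\theta=\frac t8,\qquad w_0=(F-\theta)\xi=\rho-\theta\xi .
$$

Choose labels such that $\ell_+(a)\in\partial L(y_1,a)$, $-\ell_-(a')\in\partial L(y_2,a')$ and $\ell_+(\beta)\in\partial L(y_3,\beta)$. Let $p_1=(F-\theta)/\ell_+(a)\in(0,1)$ and $p_2=1-p_1$. Then $p_2\ell_-(a')\ge F$. Define

$$
P=p_1\Delta_{(0,y_1)}+p_2\Delta_{(\xi,y_2)},\qquad Q=(1-\varepsilon)P+\varepsilon\Delta_{(1,y_3)} .
$$

Both minima are attained, because $L(y_1,v)\to\infty$ for $v\to\infty$ and $L(y_2,v)\to\infty$ for $v\to-\infty$. For either distribution, let $q_i$ be the mass of the $i$-th atom times the value of $h$ there, with $q_3=0$ for $P$. Then (9) reads

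$$
q_1+q_2+q_3=0,\qquad w=q_1\xi-q_3(1-\xi). \tag{20}
$$

The slope for $P$ is at least $w_0$. Indeed, if $w<w_0$, then $b>a$ or $b+w\xi<a'$. By (6), the first alternative gives $q_1\ge F-\theta$ and the second gives $q_1=-q_2\ge F$. Both contradict $w=q_1\xi<w_0$.

*Step 3: the slope for $Q$ is at most $w_0-\theta/4$.* Suppose that the solution for $Q$ has $w>w_0-\theta/4$. Then

$$
w>\rho-3t/32>\rho-t/10\ge2t/5 . \tag{21}
$$

Assume first $b<a$, so that $q_1\le(1-\varepsilon)(F-\theta)$. If $b+w>\beta$, then $q_3\ge\varepsilon\ell_+(\beta)\ge t$. If $b+w\le\beta$, then (i) and (21) give

$$
b+w\xi\le a+\rho-t-w(1-\xi)=a'-t+(\rho-w)(1-\xi)<a' .
$$

In that case $-q_2\ge(1-\varepsilon)F$, and so $q_3\ge(1-\varepsilon)\theta$. Either way $q_3\ge\theta/2$. Now (20) gives $w\le w_0-\theta/4$, a contradiction.

Assume next $b\ge a$. Then $b+w>\beta$ by (i) and (21), so $q_3\ge t$. By (20),

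$$
-q_2\ge q_1\ge(w+t/2)/\xi .
$$

Also $q_1\le p_1\ell_+(b)$ and $-q_2\le p_2\ell_-(b+w\xi)$. Since $p_1+p_2=1$, these imply $F(b,b+w\xi)\ge q_1$. Using $w\ge2t/5$ we obtain

$$
\rho(b,b+w\xi)\ge\sqrt{w(w+t/2)}\ge w+t/5>\rho+t/10 .
$$

As $w\xi\le\rho(b,b+w\xi)/2$, this contradicts (ii).

The two slopes therefore differ by at least $\theta/4=t/32$. Let $t\uparrow\tau_1$. ■

PROOF OF THEOREM 7. Without offset, (5) follows from (14) and (11).

With offset, if no pair is admissible, then all $f_P$ vanish by Lemma 15. Otherwise, by (11), it suffices to find for every $P$ a solution with values in $J_1$. For $f_P\ne0$ this is Lemma 15.

Suppose that $(0,b)$ is a solution with $b>U:=\sup J_1$. An admissible pair exists, so $\ell_+(U)>0$. If $\ell_-(v)>0$ for some $v>U$, then $(v-\eta,v)$ would be admissible for small $\eta>0$, which would put $v$ in $J_1$. Hence both functions $L(y,\cdot)$ are non-decreasing on $[U,\infty)$, and $(0,U)$ is also a solution. The case $b<\inf J_1$ follows by reflection.

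For the last assertion, fix $t>0$ in (3), or an admissible pair and $t>0$ in (4). For small $\varepsilon$ the minimum equals its second entry. Taking the supremum over these choices gives

$$
\liminf_{\varepsilon\downarrow0}\tau_j(\varepsilon)/\varepsilon\ge|L|_{J_j}=c_j .
$$

If (5) holds with a constant $c$, then $\omega_*(\varepsilon)\le2c\varepsilon$. The lower bounds of Theorems 2 and 3 now give $c\ge c_0/6$ and $c\ge c_1/64$, respectively. ■

PROOF OF COROLLARY 5. We rescale only the kernel, so that $\kappa=1$ and $\lambda=1/\Lambda$. The losses are margin-based, so by symmetry it suffices to consider the term with $\ell_+=\ell$ in (4). By (8), all radii are at most $\sqrt{\Lambda/2}$.

*The first five losses.* Here $\ell(-1/2)\ge1/3$. Hence $r$ and $\rho(-1/2,1/2)$ are at least $\sqrt{\Lambda/12}\ge1$, and the pair $(-1/2,1/2)$ is admissible. For the three Lipschitz continuous losses, $\ell\le4$. For the two quadratic ones, $\ell(v)=2\max(1+v,0)$, and all admissible pairs lie in $[-1,1]$. These facts give the upper bounds. The choices $t=r/2$ and $t=\rho(-1/2,1/2)/2$ give the lower bounds.

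*AdaBoost without offset.* Here $\ell(v)=e^v$ and $r=\sqrt{\Lambda/(2e)}\ge2$. Thus $\tau_0=\min\{r,W\}$, where $We^W=\varepsilon\Lambda e^r/2$. The claim follows from $e^W-1\le We^W\le e^{2W}-1$.

*AdaBoost with offset.* A pair with midpoint $\mu$ and length $\eta$ has

$$
\rho^2=\frac{\Lambda\,\eta\, e^{-\eta/2}}{4\cosh\mu}\le\frac{r^2}{\cosh\mu}.
$$

In particular $\tau_1\le r$. For an admissible pair we also have $t\le\rho\le\Lambda F/2\le\Lambda e^{-a}/2$. Bounding a minimum by the geometric mean gives, for every $\Lambda>0$,

$$
\min\big\{t,\ \tfrac12\varepsilon\Lambda e^{a+\rho-t}\big\}\le\tfrac12\sqrt\varepsilon\,\Lambda\,e^{\rho/2}. \tag{22}
$$

If $\mu\le\max\{3,r/2\}$, then $a+\rho\le r+3$, because $\cosh3>4$. Such a pair contributes at most $e^3\tau_0$ to (4). If $\mu>r/2$, then $\rho\le\sqrt2\,re^{-r/4}<3$, and by (22) the pair contributes at most $3\sqrt\varepsilon\Lambda$. This proves the upper bound.

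The pair $(-1,1)$ has radius $r$ and is admissible, so $\tau_1\ge\tau_0/e$. If $\sqrt\varepsilon\Lambda>1$, then $\tau_0\ge\min\{r/2,\ e^{r/2}/(2\Lambda)\}$. Since $\Lambda=2er^2$, this is at least an absolute constant times $r$, as required.

If $\sqrt\varepsilon\Lambda\le1$, take $a=\frac12\ln(1/\varepsilon)$ and $\eta=\sqrt\varepsilon\Lambda/8$. Then $F(a,a+\eta)\ge\sqrt\varepsilon/2$, so $\rho(a,a+\eta)^2\ge2\eta^2$ and the pair is admissible. The choice $t=\eta$ gives $\tau_1\ge\sqrt\varepsilon\Lambda/8$. ■

PROOF OF THEOREM 9. If $\varphi$ is Lipschitz continuous, then $c_1<\infty$. If $\varphi$ attains its infimum at $v_0$, then $\ell_-(v)=\ell_+(-v)=0$ for $v>|v_0|$. So all admissible pairs lie in $[-|v_0|,|v_0|]$. By (8) the interval $J_1$ is bounded, and again $c_1<\infty$.

Now suppose that neither condition holds. Then $\varphi$ is strictly monotone, and by reflection we may assume that it decreases. Its subgradients are negative and tend to $-\infty$ at $-\infty$. Choose $x,x'$ with $\psi=\Phi(x)-\Phi(x')\ne0$, and let

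$$
P=(1-\varepsilon)\Delta_{(x,1)}+\varepsilon\Delta_{(x,-1)},\qquad Q=(1-\varepsilon)\Delta_{(x,1)}+\varepsilon\Delta_{(x',-1)} .
$$

Then $\|P-Q\|_{\mathcal M}=2\varepsilon$. Lemma 13 gives $f_P=0$ and $2\lambda f_Q=q\psi$, where $q>0$ satisfies

$$
-q\in(1-\varepsilon)\,\partial\varphi\big(u_Q(x)\big),\qquad -q\in\varepsilon\,\partial\varphi\big(-u_Q(x')\big). \tag{23}
$$

A Lipschitz bound would imply $q=O(\varepsilon)$ for $\varepsilon\downarrow0$. The first relation in (23) would then force $u_Q(x)\to\infty$. Since $u_Q(x)-u_Q(x')=q\|\psi\|_H^2/(2\lambda)\to0$, the second would give $q/\varepsilon\to\infty$. This is a contradiction.

For the AdaBoost loss, multiplying the two relations in (23) yields

$$
q^2=\varepsilon(1-\varepsilon)\exp\big(-q\|\psi\|_H^2/(2\lambda)\big).
$$

Hence $q/\sqrt\varepsilon\to1$, which is the lower bound. The upper bound follows from Theorem 3, (22) and (8). ■

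PROOF OF THEOREM 11. The upper bound is (11) with $J=\mathbb R$.

Let $L$ be the SVM loss and let $V$ contain the constants. Fix a unisolvent set $S=\{x_1,\dots,x_m\}$ and $x\notin S$. There are numbers $\alpha_i$ with $I_Sf(x)=\sum_i\alpha_if(x_i)$ for all $f$. Put

$$
\psi=\Phi(x)-\sum_i\alpha_i\Phi(x_i).
$$

The supremum of $\|\psi\|_H$ over $S$ and $x$ is $\kappa(H,V)$. Let $P_0=\frac1{3m}\sum_i\big(2\Delta_{(x_i,1)}+\Delta_{(x_i,-1)}\big)$ and

$$
P=(1-2\varepsilon)P_0+\varepsilon\Delta_{(x,1)}+\varepsilon\Delta_{(x,-1)},\qquad Q=(1-2\varepsilon)P_0+2\varepsilon\Delta_{(x,-1)} .
$$

The constant function $1$ minimizes the conditional risk under $P$ at every input in the support, so $f_P=0$.

For $Q$ consider $f=-\varepsilon\psi/\lambda$ and $u=f+1-I_Sf$. For small $\varepsilon$ we have $u(x)>-1$, so the subgradient at $(x,-1)$, weighted by its mass, is $2\varepsilon$. Since $u(x_i)=1$, the sum of the two weighted subgradients at $x_i$ can be any number of modulus at most $(1-2\varepsilon)/(3m)$. For small $\varepsilon$ we may choose it to be $-2\varepsilon\alpha_i$. Then (9) holds, so $f_Q=f$ and

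$$
\frac{\|f_P-f_Q\|_H}{\|P-Q\|_{\mathcal M}}=\frac{\|\psi\|_H}{2\lambda}.
$$

Finally let $V=\{0\}$. Take $P=\frac12(\Delta_{(x,1)}+\Delta_{(x,-1)})$, and obtain $Q$ by moving mass $\varepsilon$ from $(x,1)$ to $(x,-1)$. For small $\varepsilon$, Lemma 13 gives $f_P=0$ and $f_Q=-\varepsilon\Phi(x)/\lambda$. The ratio is $\|\Phi(x)\|_H/(2\lambda)$, and its supremum over $x$ is $K/(2\lambda)$. ■
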